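# Low-Rank Kernel Approximation for the Support Vector Machine with 0-1 Soft Margin Loss: the Optimal Exponent Is 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training the kernel support vector machine with 0-1 soft margin loss ($L_{0/1}$-KSVM) is slowed by its $m\times m$ kernel matrix, and Liu, Huang, Shao, Chen and Li left open how to scale it up. We study the usual remedy, a matrix of rank $D$, required to preserve the optimal value for all labelings of the data. Let $C$ be the penalty parameter, let the kernel have diagonal at most one, and suppose $1\ll Cm\ll D\ll m$. We prove that the best worst-case relative error has order $(Cm/D)^{3/4}$, up to a factor $\sqrt{\log(D/Cm)}$. The lower bound holds for the Gaussian kernel on high-dimensional data, against every positive semidefinite matrix of rank $D$. The upper bound combines principal components with a random projection of their residual. On the lower-bound data, all Nyström approximations and standard random Fourier features have error at least of order $(Cm/D)^{1/2}$, so both are suboptimal. For the hinge loss, principal components already achieve order $Cm/D$.

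## 1. Introduction

The support vector machine (SVM) of Cortes and Vapnik [1] balances the width of a margin against the violations of that margin. Take points $x_1,\dots,x_m$, labels $y\in\{\pm1\}^m$ and feature vectors $\phi_i=\Phi(x_i)$. When every violation has the same price $C>0$, the problem is

$$\min_w\;F_y(w):=\tfrac12\|w\|^2+C\,\#\{i:\ y_i\langle w,\phi_i\rangle<1\}.\tag{1}$$

Brooks [2] treated this 0-1 soft margin loss by integer programming. Wang et al. [3] gave optimality conditions and an ADMM algorithm for the linear model. Liu et al. [4] extended them to the kernel model (1), called $L_{0/1}$-KSVM. Later work on 0-1 loss SVMs characterized local minimizers [5] and developed a local duality theory [6].

The kernel matrix is the computational bottleneck in [4]. That paper mentions random features as a route back to the linear model, and it closes by asking for an effective way to scale up.

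Two strategies for reducing the rank are well developed. The first projects the feature vectors onto a subspace, as in the Nyström method [7], incomplete Cholesky factorization [8] and kernel principal component analysis (PCA). Its effect on the hinge loss SVM is bounded in [8, 9]. The second uses random features [10] or random projections [11]. The two are compared in [12], and lower bounds are known for spectral approximation by random features [13] and for entrywise approximation [14]. We know of no earlier lower bound on the rank that preserves the optimal value of (1) to a small relative error. Perturbation bounds for Lipschitz losses do not apply, because an arbitrarily small change of a score can cost $C$.

In this paper we find that rank up to a logarithmic factor. Errors are relative and are taken over all labelings. Kernels have diagonal at most one, $Cm$ exceeds a large constant, and $Cm/D$ and $D/m$ are below a small constant. The contributions are the following.

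(i) We construct Gaussian-kernel data on which every kernel matrix of rank $D$ has error $\Omega((Cm/D)^{3/4})$, however it is computed.

(ii) For every kernel matrix we give a rank-$D$ approximation with error $O((Cm/D)^{3/4}\sqrt{\log(D/Cm)})$.

(iii) The best projection method has worst-case error $\Theta((Cm/D)^{1/2})$. Random Fourier features have worst-case error $\Omega((Cm/D)^{1/2})$ with constant probability.

Two ingredients are borrowed. Adding a random projection of the residual to PCA was used for near-isometric embeddings in [15]. Excluding low-dimensional representations by counting sign patterns goes back to [16, 17]. The new ingredients are a bound on how much of the residual a minimizer of (1) can use, and data that force it to use that much.

Section 2 fixes notation and recalls two tools. Section 3 states the lower and upper bounds, Section 4 compares the standard methods with them, and Section 5 concludes. The proofs are in Appendix A.

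## 2. Preliminary knowledge

Table 1 collects the notation. All kernel matrices are positive semidefinite.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $K$ | kernel matrix $[\langle\phi_i,\phi_l\rangle]_{i,l=1}^m$ |
| $\Vert K\Vert$ | spectral norm |
| $\Vert\beta\Vert_K$ | $(\beta^\top K\beta)^{1/2}$ |
| $K'\preceq K$ | $K-K'$ is positive semidefinite |
| $z_+,\ z_-$ | $\max\{z,0\},\ \max\{-z,0\}$ |
| $O,\Omega,\Theta$ | bounds with absolute constants |

### 2.1. The optimal value of $L_{0/1}$-KSVM

Let $V(K,y)$ be the minimum in (1). Put $\widetilde K=\mathrm{Diag}(y)K\,\mathrm{Diag}(y)$, and let $\mathbf e$ be the all-ones vector. Projecting $w$ onto the span of the $\phi_i$ gives the form used in [4],

$$V(K,y)=\min_\alpha\ \tfrac12\alpha^\top\widetilde K\alpha+C\|(\mathbf e+\widetilde K\alpha)_+\|_0 .$$

Thus $V(K,y)$ does not depend on which feature vectors represent $K$. The minimum is attained, and $0<V(K,y)\le Cm$. We say that $w$ *satisfies* sample $i$ if $y_i\langle w,\phi_i\rangle\ge1$, and *violates* it otherwise.

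The Gaussian kernel is $\exp(-\|x-x'\|^2/2)$. Other bandwidths amount to rescaling the data. The constant coordinate appended to the data in [4] does not change this kernel.

### 2.2. Random projections and sign patterns

**Theorem 1** (Matrix deviation inequality [18]). *Let $G$ be a $d\times m$ matrix and $g$ a vector in $\mathbb R^m$, both with independent standard normal entries. For every bounded $T\subset\mathbb R^m$,*

$$\mathbb E\sup_{u\in T}\big|\,d^{-1/2}\|Gu\|-\|u\|\,\big|=O\Big(d^{-1/2}\,\mathbb E\sup_{u\in T}|\langle g,u\rangle|\Big).$$

**Theorem 2** (Warren [19]). *A list of $P\ge\ell$ real polynomials of degree at most $2$ in $\ell$ variables takes at most $(8eP/\ell)^\ell$ sign vectors in $\{\pm1\}^P$.*

## 3. Low-rank $L_{0/1}$-KSVM

### 3.1. Modeling of the approximation

Replacing $K$ by a kernel matrix $K'$ of rank $D$ turns (1) into a linear problem in $\mathbb R^D$. The standard approximations are computed without the labels, so that one matrix serves every task on the same points. We measure the error accordingly.

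**Definition 1.** For a given $C>0$,

$$\mathrm{err}(K,K'):=\max_{y\in\{\pm1\}^m}\left|\frac{V(K',y)}{V(K,y)}-1\right| .$$

### 3.2. Lower bound for all approximations

**Theorem 3.** *There are absolute constants $c,c'>0$ with the following property. If $Cm\ge c'$ and $1\le D\le cm$, there are $m$ points, with repetitions allowed, in dimension $O(D)$ whose Gaussian kernel matrix $K$ satisfies*

$$\mathrm{err}(K,K')\ \ge\ c\,\min\{1,Cm/D\}^{3/4}$$

*for every kernel matrix $K'$ of rank at most $D$.*

The proof is in A.1. The matrix $K'$ may depend on $K$ and $C$ in any way, and it need not be close to $K$ in any norm. In particular, for any fixed $C$, rank $o(m)$ cannot make the worst-case error tend to zero.

### 3.3. An approximation with the optimal exponent

**Algorithm 1** (Projection of the residual).

1. Split $K=K_0+R$ with $K_0,R\succeq0$.
2. Draw a $d\times m$ standard Gaussian matrix $G$.
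3. Return $K'=K_0+R'$, where $R'=d^{-1}R^{1/2}G^\top GR^{1/2}$.

**Theorem 4.** *There is an absolute constant $\kappa_0>0$ with the following property. Suppose that, for some $r>0$,*

$$\max_iR_{ii}\le r,\qquad\|R\|\le rm/d,\qquad\kappa:=Cmr/d\le\kappa_0 .$$

*Then, with probability at least $0.8$, Algorithm 1 gives*

$$\mathrm{err}(K,K')=O\big(\kappa^{3/4}\sqrt{\log(1/\kappa)}\big).$$

The proof is in A.2.

Suppose $K_{ii}\le1$ for all $i$, and let $K_0$ be the best approximation of $K$ of rank $d=\lfloor D/2\rfloor$. Since $\operatorname{tr}K\le m$, the first two assumptions hold with $r=1$. This gives the counterpart of Theorem 3.

**Corollary 1.** *If $K_{ii}\le1$ for all $i$, $D\ge2$ and $Cm/D\le\kappa_0/3$, then some kernel matrix $K'$ of rank at most $D$ has*

$$\mathrm{err}(K,K')=O\big((Cm/D)^{3/4}\sqrt{\log(D/Cm)}\big).$$

So, for large $Cm$ and small $\varepsilon$, the worst-case rank needed for error $\varepsilon$ has order $Cm\,\varepsilon^{-4/3}$, up to a factor $\log^{2/3}(1/\varepsilon)$. This holds as long as that rank is below a small multiple of $m$.

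## 4. Comparisons with the standard approximations

The comparisons below are theoretical and use the data of Theorem 3.

### 4.1. Comparison with the Nyström method and kernel PCA

Kernel PCA, incomplete Cholesky factorization and the Nyström method all produce $K'\preceq K$. For the Nyström method this holds for any landmarks, inside or outside the sample.

**Theorem 5.**

*(i) If $K_{ii}\le1$ for all $i$ and $D\ge16Cm$, the best rank-$D$ approximation $K'$ of $K$ has $\mathrm{err}(K,K')\le12\sqrt{Cm/D}$.*

*(ii) For the parameters and data of Theorem 3, every $K'$ of rank at most $D$ with $0\preceq K'\preceq K$ has $\mathrm{err}(K,K')\ge c\min\{1,Cm/D\}^{1/2}$.*

The proof is in A.3.

### 4.2. Comparison with random Fourier features

**Theorem 6.** *Take the parameters and data of Theorem 3, with $D=2d$ even. Let $K'_{il}=d^{-1}\sum_{k=1}^d\cos\langle\omega_k,x_i-x_l\rangle$, where the $\omega_k$ are independent standard Gaussian vectors. With probability at least $0.8$,*

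$$\mathrm{err}(K,K')\ge c\min\{1,Cm/D\}^{1/2}.$$

The proof is in A.4.

**Remark 1.** The hinge loss behaves differently. Let $H(K,y)$ be the optimal value of (1) with that loss, let $K'\preceq K$, and let $a\in[0,C]^m$ be dual optimal for $K'$. Then $\|a\|_2^2\le C\|a\|_1\le2CH(K',y)$. Inserting $a$ into the dual for $K$ gives

$$(1-C\|K-K'\|)\,H(K',y)\le H(K,y)\le H(K',y).$$

For diagonal at most one and $D\ge2Cm$, kernel PCA therefore has error $O(Cm/D)$. By Theorem 3, no approximation reaches this rate for the 0-1 loss.

## 5. Conclusion

Low-rank approximation of $L_{0/1}$-KSVM has optimal worst-case error exponent $3/4$. Projection methods attain exactly $1/2$, and random Fourier features attain at most $1/2$. These results concern the rank and the optimal value, not test error or training time.

Three questions remain. A factor $\sqrt{\log(D/Cm)}$ separates our bounds. Our data are high-dimensional, and fixed dimension may allow better rates. Finally, the labeling in Theorem 3 is chosen after $K'$, so the best rate of a randomized method on a single labeling fixed in advance is not determined here.

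## Appendix A. Proofs of all theorems

In A.1, A.3 and A.4 the absolute constants are chosen in this order: $c_1$ large, then $\theta$ small, then $c'$ large and $c$ small.

### A.1. Proof of Theorem 3

#### A.1.1. A lemma on sign matrices

**Lemma A.1.** *If $D\ge1$ and $N\ge c_1D$, there is $Z\in\{\pm1\}^{N\times N}$ with two properties.*

*(a) $\|Z\|\le3\sqrt N$, and every column has at least $N/4$ entries $+1$.*

*(b) Let $\mu\ge1$, and take any vectors $a_{ik},b_j\in\mathbb R^D$ for $i,j\le N$ and $k\le\mu$. Then for some $j$, the statements "$\langle a_{ik},b_j\rangle\ge1$" and "$Z_{ij}=1$" disagree for more than $N\mu/10$ pairs $(i,k)$.*

**Proof.** Draw $Z$ uniformly. Property (a) has probability tending to one as $N\to\infty$, by $\|Z\|/\sqrt N\to2$ [20] and Hoeffding's inequality.

Averaging over $k$ reduces (b) to the following claim: $Z$ differs in more than $N^2/10$ entries from every sign matrix whose $(i,j)$ entry is $+1$ exactly when $\langle a_i,b_j\rangle\ge1$. Enlarging the $b_j$ slightly removes all equalities without changing such a matrix. By Theorem 2 there are at most $(4eN/D)^{2ND}$ of them. By Hoeffding's inequality, each is within $N^2/10$ entries of $Z$ with probability at most $e^{-0.32N^2}$. The union bound is below $1/2$ for large $c_1$. $\square$

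Let $N$ be the power of two in $[c_1D,2c_1D)$, and take $Z$ from the lemma. Put

$$\mu=\lfloor m/(11N)\rfloor\ge1,\qquad\Lambda=C\mu .$$

Then $Cm/22\le N\Lambda\le Cm/11$, so $\Lambda=\Theta(Cm/D)$. We call the distinct data points *sites*, and the samples at a site its *copies*.

Suppose first that $\Lambda>40$. Take $N+1$ sites so far apart that their kernel matrix is $\succeq\frac12I$. Give each of the first $N$ sites $\mu$ copies, and give the last site the remaining samples. For each $j$, label site $i\le N$ by $Z_{ij}$ and the last site by $+1$. Interpolating these labels shows that $V(K,y)\le N+1\le2N$.

If $K'$ has rank at most $D$ and $\mathrm{err}(K,K')\le1$, then for every $j$ a minimizer for $K'$ violates at most $4N/C<N\mu/10$ samples. This contradicts (b). Hence the error exceeds $1$, which proves Theorems 3, 5(ii) and 6 in this case. **From now on $\Lambda\le40$.**

#### A.1.2. Construction of the data

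Set

$$\Delta=\theta\sqrt\Lambda,\qquad A=\Delta^2N=\theta^2N\Lambda,$$

$$\nu_0=10^{-3},\qquad\rho=\sqrt{1-\nu_0},\qquad\nu=1-\rho^2(1-\Delta)^2 .$$

By the choice of constants, $\Delta$ is as small and $A$ is as large as we need. In particular $\nu_0\le\nu\le\frac32\nu_0$ and $A\le N\Lambda/20$.

Let $n$ be the power of two for which $M:=n\Delta/\nu$ lies in $(A/8,A/4]$. Then $\nu\Delta/8<n/N\le\nu\Delta/4$, $n\ge2$, and $n$ divides $N$. Define

$$t=M\Delta,\qquad\zeta=\frac{\Delta}{15}\sqrt{n/N}.$$

The ratio $\zeta/\Delta^{3/2}$ lies between two positive numbers that depend only on $\nu_0$. For small $\theta$ we therefore have

$$20\Delta^2<\zeta\le\Delta/256,\qquad A\Delta/8<t\le A\Delta/4,\qquad A\zeta\le t/32.\tag{2}$$

There will be two sites $p,q$, together with $N$ sites called *probes* and $2N$ sites called *anchors*. Positive labels on a set $S_j$ of anchors will force the classifier to use a direction $g_j$. That direction shifts the score of probe $i$ by $\zeta Z_{ij}$.

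**The sets $S_j$.** Divide the anchors into $N/n$ blocks of size $2n$. In each block, take the positions of $+1$ in $n$ different nonconstant rows of the Sylvester–Hadamard matrix of order $2n$. This gives sets $S_1,\dots,S_N$ of size $n$, and two sets in the same block share $n/2$ elements. Their $2N\times N$ incidence matrix $X$ thus satisfies $X^\top X\succeq\frac n2I$. Put

$$U=\frac{\zeta\nu}{\Delta}Z(X^\top X)^{-1}X^\top,\qquad\Gamma=\begin{pmatrix}\nu_0I&U\\U^\top&\nu I\end{pmatrix}.$$

The matrix $\Gamma$ is indexed by the probes followed by the anchors. We have $\|U\|\le(\zeta\nu/\Delta)\cdot3\sqrt{2N/n}\le\nu_0/2$, and so $\|\Gamma\|\le2\nu_0$.

**The points.** Let $\rho_l=\rho$ for a probe $l$, and $\rho_l=\rho(1-\Delta)$ for an anchor. Consider the matrix with entries

$$\log\big(1+\Gamma_{ll'}/(\rho_l\rho_{l'})\big).$$

Its two diagonal blocks are multiples of the identity, with entries $-\log\rho_l^2\ge\nu_0$. Its off-diagonal block has entries $\log(1+U'_{ia})$, where $U'=U/(\rho^2(1-\Delta))$. Now $|\log(1+u)-u|\le u^2$ for $|u|\le\frac12$, and the matrix $[(U'_{ia})^2]$ has row and column sums at most $\|U'\|^2$. The off-diagonal block therefore has norm at most $\|U'\|+\|U'\|^2<\nu_0$.

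The whole matrix is thus the Gram matrix of some vectors $x_l\in\mathbb R^{3N}$. These are the probes and anchors. Let $p=0$, and put $q$ on a new coordinate axis with $e^{-\|q\|^2/2}=\gamma$, where $\gamma$ is fixed below. Each probe and anchor has $\mu$ copies, $p$ has $4N\mu$ copies, and $q$ has the remaining $m-7N\mu\ge4N\mu$.

**The feature vectors.** For the Gaussian kernel, direct computation gives

$$\langle\Phi(x_l),\Phi(x_{l'})\rangle=\rho_l\rho_{l'}+\Gamma_{ll'},\quad\langle\Phi(x_l),\Phi(p)\rangle=\rho_l,\quad\langle\Phi(x_l),\Phi(q)\rangle=\rho_l\gamma .$$

Hence $\Phi(x_l)=\rho_l\Phi(p)+\tau_l$, where the $\tau_l$ have Gram matrix $\Gamma$ and are orthogonal to $\Phi(p)$ and $\Phi(q)$. The vectors $g_j=(\Delta/\nu)\sum_{a\in S_j}\tau_a$ satisfy, for all anchors $a$ and probes $i$,

$$\|g_j\|^2=t,\qquad\langle g_j,\tau_a\rangle=\Delta\,\mathbf 1[a\in S_j],\qquad\langle g_j,\tau_i\rangle=\zeta Z_{ij}.\tag{3}$$

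Suppose $w$ has score $s/\rho\ge1$ at $p$ and score at most $-1$ at $q$. Then half the squared norm of its projection onto $\mathrm{span}\{\Phi(p),\Phi(q)\}$ is at least

$$h(s)=\frac{(s/\rho)^2+2\gamma s/\rho+1}{2(1-\gamma^2)},$$

with equality when the score at $q$ is $-1$. Choose $\gamma\in(0,1)$ so that $h'(1)=A$, which is possible because $A>\rho^{-2}$. The function $h$ is increasing for $s\ge0$, and

$$0\le h''\le A,\qquad A/2\le h(\rho)\le h(1)\le A.\tag{4}$$

#### A.1.3. A lemma on the objective

Call a labeling *$j$-admissible* if all copies of $p$ and of the anchors in $S_j$ are positive, and all copies of $q$ and of the other anchors are negative. Copies of probes may be labeled individually and arbitrarily. For such a labeling $y$, define:

- $m_-(y)$, the number of negative copies of probes and anchors;
- $\mu\pi_\pm(y)$, the number of positive copies of probes $i$ with $Z_{ij}=\pm1$.

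Let $y^j$ be the $j$-admissible labeling that gives every copy of probe $i$ the label $Z_{ij}$. Put

$$W=h(1)+t/2\le2A,\qquad\psi(z)=\min\{z_+^2,\Lambda\}.$$

**Lemma A.2.**

*(a) $V(K,y^j)\le Cm_-(y^j)+W-A\zeta/2$.*

*(b) Let $y$ be $j$-admissible, and suppose $F_y(w)\le Cm_-(y)+3A$. Let $v$ be the component of $w$ orthogonal to $\Phi(p)$ and $\Phi(q)$. Then for some $z\le1$,*

$$F_y(w)\ge Cm_-(y)+W-Az_++\pi_+\psi(z-\zeta)+\pi_-\psi(z)+\tfrac14\|v-g_j\|^2 .$$

**Proof.** (a) Take $s=1-\zeta\ge\rho$, score $-1$ at $q$, and $v=(1+\zeta/\Delta)g_j$. By (3), the positive probes have score $1+\zeta^2/\Delta$, and the positive anchors have score $1+\zeta\Delta$. So at most $m_-(y^j)$ samples are violated. By (2), (4) and $M\le A/4$,

$$\tfrac12\|w\|^2\le h(1)-A\zeta+\tfrac12A\zeta^2+\tfrac t2+M\zeta\Big(1+\frac\zeta{2\Delta}\Big)\le W-\tfrac12A\zeta .$$

(b) Violating $p$ or $q$ costs at least $4N\Lambda\ge Cm_-(y)+N\Lambda$, and $N\Lambda>3A$. So $w$ satisfies both. Write its score at $p$ as $s/\rho$, and set

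$$z=1-s,\qquad u=v-g_j,\qquad u_l=\langle u,\tau_l\rangle .$$

From $\|\Gamma\|\le2\nu_0$ we get $\frac14\|u\|^2\ge125\sum_lu_l^2$. By convexity of $h$,

$$\tfrac12\|w\|^2\ge W-Az+\tfrac14\|u\|^2+\frac\Delta\nu\sum_{a\in S_j}u_a+125\sum_lu_l^2 .$$

We add the losses to the last two sums and bound the result site by site.

*An anchor $a\in S_j$* has score $1-z(1-\Delta)+u_a$. If it is satisfied, then $u_a\ge-z_-$, and it contributes at least $-(\Delta/\nu)z_-$. If it is violated, it contributes at least $\Lambda-\Delta^2/(500\nu^2)$, which is nonnegative for small $\theta$. Together these anchors contribute at least $-Mz_-\ge-Az_-$. Note that $-Az-Az_-=-Az_+$.

*A probe $i$* has score $1-z+\zeta Z_{ij}+u_i$, which is at least $u_i$ because $s\ge\rho>\zeta$. Let $f$ be the fraction of its copies that are positive. We claim that it contributes at least

$$(1-f)\Lambda+f\,\psi(z-\zeta Z_{ij}).$$

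If the score is at most $-1$, then $125u_i^2\ge125\ge\Lambda$, which suffices. Otherwise the negative copies pay $(1-f)\Lambda$. In addition, either the positive copies pay $f\Lambda$, or $u_i\ge z-\zeta Z_{ij}$. The claim follows in both cases.

*An anchor outside $S_j$* contributes at least $\Lambda$, by the same argument with $f=0$.

Summing these bounds and using $\psi(z+\zeta)\ge\psi(z)$ proves (b). $\square$

We also need an elementary estimate:

$$Az_+-\pi\psi(z)\le5A\Delta^2\qquad\text{for }z\le1,\ \pi\ge N/20.\tag{5}$$

If $\psi(z)=\Lambda$, the left side is at most $A-N\Lambda/20\le0$. Otherwise it is at most $A^2/(4\pi)\le5A\Delta^2$.

#### A.1.4. Completion of the proof

Let $K'$ have feature vectors in $\mathbb R^D$, and suppose that $\mathrm{err}(K,K')\le A\zeta/(8Cm)$. Since $V(K,y)\le Cm$,

$$|V(K',y)-V(K,y)|\le A\zeta/8\quad\text{for all }y.$$

Fix $j$, and let $b_j\in\mathbb R^D$ be a minimizer for $(K',y^j)$. Form a $j$-admissible labeling $y$ by making a copy of a probe positive exactly when its score under $b_j$ is at least $1$. Compared with $y^j$, suppose that $k_-$ labels change from negative to positive, and $k_+$ change from positive to negative.

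The vector $b_j$ violated all these samples under $y^j$, and it satisfies the first $k_-$ of them under $y$. Therefore $V(K',y)\le V(K',y^j)-Ck_-$. Also $m_-(y)=m_-(y^j)-k_-+k_+$. With Lemma A.2(a) we obtain

$$V(K,y)\le Cm_-(y)+W-Ck_+-A\zeta/4.\tag{6}$$

Lemma A.2(b) thus applies to a minimizer for $(K,y)$. It has two consequences.

First, $V(K,y)\ge Cm_-(y)+W-A$. By (6), $k_+\le A/C\le N\mu/20$.

Second, if $k_-\ge N\mu/20$, then $\pi_-(y)\ge N/20$, and (5) gives $V(K,y)\ge Cm_-(y)+W-5A\Delta^2$. This contradicts (6), because $\zeta>20\Delta^2$.

Hence $k_++k_-\le N\mu/10$ for every $j$, contrary to Lemma A.1(b). We conclude that

$$\mathrm{err}(K,K')>\frac{A\zeta}{8Cm}\ge\frac{\theta^2\zeta}{176}=\Omega(\Lambda^{3/4}).\qquad\square$$

### A.2. Proof of Theorem 4

#### A.2.1. Two lemmas on the residual

For $K=K_0+R$ with $K_0,R\succeq0$, use feature vectors $\phi_i=(\phi_i^0,\tau_i)$ whose two parts have Gram matrices $K_0$ and $R$.

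**Lemma A.3.** *Suppose $0<\delta\le\frac12$ and $4C\|R\|\le\delta^2$. If $(w_0,v)$ is a minimizer for $(K,y)$, then*

$$V(K,y)\le V(K_0,y)\le(1+6\delta)V(K,y)-\tfrac14\|v\|^2 .$$

*In particular, $\|v\|^2\le24\delta\,V(K,y)$.*

**Proof.** Restricting (1) to vectors whose second part is zero gives the first inequality.

At most $\|R\|\|v\|^2/\delta^2\le\|v\|^2/(4C)$ indices have $|\langle v,\tau_i\rangle|>\delta$. Every other sample satisfied by $(w_0,v)$ is satisfied by $w_0/(1-\delta)$ in the problem for $K_0$. Since $(1-\delta)^{-2}\le1+6\delta$,

$$V(K_0,y)\le V(K,y)+3\delta\|w_0\|^2-\tfrac12\|v\|^2+\tfrac14\|v\|^2 .$$

Finally, $\|w_0\|^2\le2V(K,y)$. $\square$

**Lemma A.4.** *In the setting of Lemma A.3, let $K'=K_0+R'$ with $R'\succeq0$. Let $L,\eta>0$ with $\eta\sqrt\delta\le1/20$, and suppose that*

$$\|\beta\|_R\le\|\beta\|_{R'}+\eta\sqrt{\|\beta\|_1}\quad\text{whenever }\|\beta\|_\infty\le L,\ \|\beta\|_1\le4Cm.\tag{7}$$

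*Then $V(K',y)\le(1+10\eta\sqrt\delta+4C/L)\,V(K,y)$ for every $y$.*

**Proof.** Write $V=V(K,y)$. Let $w=(w_0,v)$ be a minimizer for $K$, and let $S$ be the set of samples it satisfies. Consider the hinge loss SVM for $K'$ on $S$, with penalty $L$ and no offset. Its dual maximizes

$$Q(a)=\|a\|_1-\tfrac12\|\beta\|_{K_0}^2-\tfrac12\|\beta\|_{R'}^2\quad\text{over }a\in[0,L]^S,$$

where $\beta_i=y_ia_i$ on $S$ and $\beta_i=0$ elsewhere. Because $w$ satisfies $S$,

$$\|a\|_1\le\sum_i\beta_i\langle w,\phi_i\rangle\le\|w_0\|\,\|\beta\|_{K_0}+\|v\|\,\|\beta\|_R .$$

If $\|a\|_1\le4V$, then (7) and Lemma A.3 give

$$Q(a)\le\tfrac12\|w\|^2+\eta\|v\|\sqrt{4V}\le\tfrac12\|w\|^2+10\eta\sqrt\delta\,V\le\tfrac32V.\tag{8}$$

Let $a^*$ maximize $Q$. The function $\lambda\mapsto Q(\lambda a^*)$ is maximal on $[0,1]$ at $\lambda=1$, so $\|\beta^*\|_{K'}^2\le\|a^*\|_1$. Hence $Q(\lambda a^*)\ge\lambda\|a^*\|_1/2$ on $[0,1]$. If $\|a^*\|_1>4V$, the choice $\lambda=4V/\|a^*\|_1$ would contradict (8). Thus $\|a^*\|_1\le4V$, and (8) holds for $a^*$.

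By strong duality, the primal solution $w^*$ has $\frac12\|w^*\|^2\le Q(a^*)$. By complementary slackness, every sample of $S$ violated by $w^*$ has $a_i^*=L$, so there are at most $4V/L$ of them. Therefore

$$V(K',y)\le\tfrac12\|w\|^2+10\eta\sqrt\delta\,V+C(m-|S|)+4CV/L .$$

The first and third terms sum to $V$. $\square$

#### A.2.2. Completion of the proof

Let $\tau_i$ be the columns of $R^{1/2}$, so that $\|\beta\|_{R'}=d^{-1/2}\|G\sum_i\beta_i\tau_i\|$. Put $L=C/\kappa$. We apply Theorem 1 to the two sets

$$T_1=\Big\{\sum_i\beta_i\tau_i:\ \|\beta\|_2\le1\Big\},$$

$$T_2=\Big\{\|\beta\|_1^{-1/2}\sum_i\beta_i\tau_i:\ \|\beta\|_\infty\le L,\ 0<\|\beta\|_1\le4Cm\Big\}.$$

The variables $\xi_i=\langle g,\tau_i\rangle$ are centered Gaussians of variance at most $r$. Hence $\mathbb E\sup_{T_1}|\langle g,u\rangle|=\mathbb E\|\xi\|_2\le\sqrt{rm}$.

For $T_2$, set $b=\sqrt{2r\log(1/\kappa)}$. Since $\|\beta\|_2^2\le L\|\beta\|_1$,

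$$\Big|\sum_i\beta_i\xi_i\Big|\le b\|\beta\|_1+\sqrt{L\|\beta\|_1}\,\Big(\sum_i(|\xi_i|-b)_+^2\Big)^{1/2}.$$

Moreover $\mathbb E(|\xi_i|-b)_+^2\le re^{-b^2/(2r)}=r\kappa$. It follows that

$$\mathbb E\sup_{T_2}|\langle g,u\rangle|\le2b\sqrt{Cm}+\sqrt{Cmr}.$$

By Theorem 1 and Markov's inequality, with probability at least $0.8$ both of the following hold.

- We have $\|R'\|=O(rm/d)$. So $4C\max\{\|R\|,\|R'\|\}\le\delta^2$ for some $\delta=O(\sqrt\kappa)$.
- Inequality (7) holds with $\eta=O(\sqrt{\kappa\log(1/\kappa)})$, and it also holds with $R$ and $R'$ exchanged.

For small $\kappa_0$, Lemma A.4 therefore applies in both directions. The relative error is at most $10\eta\sqrt\delta+4\kappa=O(\kappa^{3/4}\sqrt{\log(1/\kappa)})$. $\square$

### A.3. Proof of Theorem 5

(i) The residual $K-K'$ is positive semidefinite and has norm at most $m/D$. Apply Lemma A.3 with $K_0=K'$ and $\delta=2\sqrt{Cm/D}$.

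(ii) We use the notation of A.1. Let $\phi_i'\in\mathbb R^D$ represent $K'$. Since $K'\preceq K$, the assignment $\phi_i\mapsto\phi_i'$ extends to a linear contraction $J$ into $\mathbb R^D$. For $b\in\mathbb R^D$, the vector $J^*b$ gives the same scores as $b$ and has no larger norm.

Suppose that $\mathrm{err}(K,K')\le t/(32Cm)$. By Lemma A.2(a), for each $j$ some $w_j$ in the range of $J^*$ satisfies

$$F_{y^j}(w_j)\le Cm_-(y^j)+W-A\zeta/2+t/32 .$$

Let $v_j$ be the component of $w_j$ orthogonal to $\Phi(p)$ and $\Phi(q)$. We have $\pi_+(y^j)\ge N/4$ and $z_+\le\zeta+(z-\zeta)_+$. Lemma A.2(b), (5) and (2) then give

$$\tfrac14\|v_j-g_j\|^2\le t/32+A\zeta/2+5A\Delta^2\le t/16 .$$

Thus $\sum_j\|v_j-g_j\|^2\le Nt/4$.

On the other hand, the $v_j$ span at most $D$ dimensions, while the Gram matrix of the $g_j$ is $(\Delta^2/\nu)X^\top X\succeq\frac t2I$. By the Eckart–Young theorem,

$$\sum_j\|v_j-g_j\|^2\ge(N-D)\,t/2>Nt/4 .$$

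This contradiction shows that $\mathrm{err}(K,K')>t/(32Cm)=\Omega(\Lambda^{1/2})$. $\square$

### A.4. Proof of Theorem 6

We again use the notation of A.1. Let $y$ be negative at $q$ and positive everywhere else. Taking $s=1/(1-\Delta)$ and $v=0$ satisfies every sample, so (4) gives

$$V(K,y)\le h(1)+2A\Delta\le(1+4\Delta)h(1)\le2A.\tag{9}$$

In the problem for $K'$, a vector $w=(a_k,b_k)_{k\le d}\in\mathbb R^D$ has score

$$f(x)=d^{-1/2}\sum_k\big(a_k\cos\langle\omega_k,x\rangle+b_k\sin\langle\omega_k,x\rangle\big).$$

**The probes.** The probes are orthogonal, with squared length $-2\log\rho$. The variables $\langle\omega_k,x_i\rangle$ are therefore independent and identically distributed over $k$ and over the probes $i$.

Fix $w\ne0$ and put $s=\rho f(p)$, which is not random since $p=0$. Then $Y=f(x_i)-s$ is a sum of independent centered terms, and the $k$th term is bounded by $2\sqrt{(a_k^2+b_k^2)/d}$. The sine and cosine are uncorrelated, with positive variances that depend only on $\nu_0$. Hence

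$$\mathbb EY^2=\Theta(\|w\|^2/d),\qquad\mathbb EY^4=O(\|w\|^4/d^2).$$

Hölder's inequality gives $\mathbb EY_-=\frac12\mathbb E|Y|\ge\frac12(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}$. By the Paley–Zygmund inequality for $Y_-$, some $c_2>0$ depending only on $\nu_0$ satisfies

$$\mathbb P\big(f(x_i)\le s-c_2\|w\|/\sqrt d\,\big)\ge2c_2 .$$

These events are half-spaces for the feature vector of $x_i$, so they form a class of VC dimension at most $D+1$. The expected largest deviation between their empirical frequencies and their probabilities is $O(\sqrt{D/N})$ [21, Theorem 8.3.23]. For large $c_1$, with probability at least $0.9$,

$$\text{for every }w,\text{ at least }c_2N\text{ probes have }f(x_i)\le s-c_2\|w\|/\sqrt d.\tag{10}$$

**The sites $p$ and $q$.** Let $\gamma'$ be their kernel value in $K'$. For large $A$ we have $\|q\|\le1$, and so

$$\mathrm{Var}(\cos\langle\omega_k,q\rangle)\le\tfrac34\|q\|^4\le12(1-\gamma)^2 .$$

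By Chebyshev's inequality, $|\gamma'-\gamma|\le11(1-\gamma)/\sqrt d$ with probability at least $0.9$. On this event, $K'\preceq(1+11/\sqrt d)K$ on the pair $\{p,q\}$. Every $w$ that satisfies both sites then has

$$\tfrac12\|w\|^2\ge\frac{h(s)}{1+11/\sqrt d}\ge\frac A{24}.\tag{11}$$

**The optimal value.** Assume both events, and let $w$ be a minimizer for $(K',y)$. If $w$ violates $p$, $q$, or at least $c_2N$ probes, then $V(K',y)\ge c_2N\Lambda\ge4A$ for small $\theta$. By (9), the error is then at least $1$.

Otherwise (10) and (11) give $s\ge1+\chi$, where $\chi=c_2\sqrt{A/(12d)}$. Our order of constants ensures three bounds:

- $4\Delta=4\sqrt{A/N}\le\chi/4$, since $c_1$ is large;
- $\chi\le1$, since $A/d\le160c_1\theta^2$ and $\theta$ is small;
- $11/\sqrt d\le\chi/4$, since $A$ is large.

By (4), $h(s)\ge h(1)+A\chi\ge(1+\chi)h(1)$. Combining this with (9) and (11),

$$\frac{V(K',y)}{V(K,y)}\ge\frac{1+\chi}{(1+\chi/4)^2}\ge1+\frac\chi4 .$$

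Since $\chi=\Omega(\sqrt{Cm/D})$, the proof is complete. $\square$
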